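# An Exact Cooling Law for Particle Swarm Optimization With a Vanishing Exploration Velocity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Li added a bounded random exploration velocity to particle swarm optimization (PSO) and left open whether the swarm finds the global optimum with probability one. With their vanishing gain, it need not. This paper holds the gain constant, lets the exploration amplitude $\sigma(n)$ decrease monotonically to zero, and determines exactly which deterministic schedules succeed. Velocities are not clamped. The parameters are assumed stable in the first moment and unstable in some higher moment, which defines a tail exponent $\kappa>1$. The usual constriction parameters have $2<\kappa<4$. The swarm almost surely minimizes every continuous coercive function on $\mathbb R^D$, from every initial state, if and only if $\sum_n\sigma(n)^{D\kappa}=\infty$. For an individual multimodal coercive Morse function satisfying a no-tie condition, $D$ is replaced by the depth of the function. This is the largest number of coordinates that must change together to improve on a nonglobal local minimum. The results hold for every swarm size and neighborhood structure, with exact memory and without a stagnation assumption.**

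***Index Terms*—Cooling schedule, global convergence, particle swarm optimization (PSO), products of random matrices, random exploration velocity.**

## I. Introduction

Particle swarm optimization (PSO) [1] minimizes a function $F:\mathbb R^D\to\mathbb R$ with $M\ge1$ particles. Particle $i$ has a position $X_i$, a velocity $v_i$, and a *record* $P_i^r$. The record starts at $X_i(0)$ and is replaced whenever the particle visits a strictly better point. The particle also sees the best record $P_i^g$ in a fixed neighborhood that contains $i$. Ties are resolved in favor of its own record, and otherwise by index.

Chen and Li [2] proposed PSO with controllable random exploration velocity (PSO-CREV). In each coordinate $d$, its update is

$$
\begin{aligned}
v_{id}(n+1)&=\varepsilon\big[v_{id}(n)+\phi_{id}(n)\big(Q_{id}(n)-X_{id}(n)\big)+\sigma(n)\xi_{id}(n)\big],\\
X_{id}(n+1)&=\alpha X_{id}(n)+v_{id}(n+1)+(1-\alpha)Q_{id}(n),
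\end{aligned}\tag{1}
$$

where $\phi=c_1r_1+c_2r_2$, $Q=(c_1r_1P^r+c_2r_2P^g)/\phi$, and $c_1,c_2>0$. The *multipliers* $r_1,r_2\sim U(0,1)$ and the *noises* $\xi\sim U(-1,1)$ are drawn independently for every particle, coordinate, and time. For $\alpha=1$ and $\sigma=0$, (1) is the constriction PSO of [3].

In [2], $\alpha<1$ and the gain $\varepsilon=\varepsilon(n)$ tends to zero. The aim is a swarm that explores enough to find the global optimum and still settles down. Convergence to the global optimum with probability one is the first open question listed there.

This paper gives the exact condition for reaching that aim when the gain is constant and $\sigma(n)$ decreases to zero. Two numbers decide the matter.

The first belongs to the algorithm. The multipliers occasionally amplify a disturbance of size $\sigma$ into a burst of size one. This has probability of order $\sigma^\kappa$, where $\kappa$ depends only on $\varepsilon,\alpha,c_1,c_2$.

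The second belongs to the objective. Coordinates burst independently, so a trap that can be left only by changing $k$ coordinates together is left at a rate of order $\sigma^{k\kappa}$. The resulting criterion is

$$\sum_n\sigma(n)^{k\kappa}=\infty .$$

It is a counterpart for PSO of Hajek's criterion $\sum_n e^{-d^*/T_n}=\infty$ for simulated annealing [4], with a count of coordinates in place of the barrier height $d^*$. The main difficulty is that a burst takes many steps to develop, and a change of record during those steps can destroy it.

Section II reviews earlier work. Section III explains why the gain is held constant and studies the reduced system. Section IV states and proves the theorems. Section V applies them to standard parameters and test functions, and Section VI concludes.

## II. Preliminary Studies

Two lines of work are relevant.

The first concerns the stability of a particle whose attractors are fixed. Clerc and Kennedy [3] treated deterministic coefficients, and Poli [5] found the mean-square stability region. Blackwell and Bratton [6] described bursts and power-law tails at stagnation and traced them to the random multipliers. Herrmann, Erskine, and Joyce [7] used products of random matrices and suggested that fat tails let particles leave local minima. The general theory of such tails is due to Kesten [8]; see also [9]. The burst mechanism used below comes from these works. They do not give a convergence criterion for a swarm with moving records.

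The second concerns convergence to optima. Lehre and Witt [10] added bounded noise of constant amplitude and proved a finite expected hitting time on a one-dimensional sphere problem. Schmitt and Wanka [11] proved local optimality for a modified PSO, and Yuan and Yin [12] developed the stochastic approximation viewpoint.

The closest global results are those of Tong *et al.* [13], for smoothed variants of PSO, and of Choi *et al.* [14]. In [14], particles are projected onto a compact domain and perturbed by noise whose density is bounded below across that domain, uniformly in time. This is a sufficient condition in the tradition of Solis and Wets [15]. It does not hold for (1), where the support of the noise shrinks to a point.

Mean-field methods give convergence to a neighborhood of the minimizer for regularized models [16], most recently for a memoryless discrete-time model with a noise floor [17]. Bianchi, Dragomir, and Yesbay [18] keep the exact records and derive a small-step limit without momentum. To our knowledge, no necessary and sufficient cooling condition for PSO has been published.

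The proofs borrow two further ideas. Progress is measured by the volume of the improving set, as in pure adaptive search [19], and by a desingularizing function of Łojasiewicz–Kurdyka type [20].

## III. Motivation and the Reduced System

### A. Why the Gain Is Held Constant

The *rest state at $a$* is the initial state with $X_i(0)=a$ and $v_i(0)=0$ for all $i$.

*Proposition 1:* In (1), let $0<\alpha<1$, let $\sigma(n)$ be bounded, and replace $\varepsilon$ by a positive sequence $\varepsilon(n)\to0$. Let $a$ be a strict local minimizer of a continuous $F$. From every initial state near the rest state at $a$, with positive probability no particle ever finds a value below $F(a)$.

*Proof:* Choose $r>0$ such that $a$ is the only minimizer of $F$ on the cube $|x-a|_\infty\le2r$. Choose $t>F(a)$ such that the part $Z$ of this cube where $F\le t$ lies in $|x-a|_\infty\le r$.

Suppose that all records lie in $Z$, that $|X_i-a|_\infty\le2r$, and that $|v_i|_\infty\le(1-\alpha)r$. The bracket in (1) is then bounded by a constant. Hence, for $n$ at least some $N$, the next velocity obeys the same bound. The next position is within $2\alpha r+2(1-\alpha)r=2r$ of $a$, so all three conditions persist.

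They hold up to time $N$ if the initial state is close enough to the rest state and the noises before time $N$ are small enough. This has positive probability. ∎

From now on, $\varepsilon\in(0,1)$ and $\alpha\in(0,1]$ are constants.

### B. The Reduced System and Its Tail Exponent

Fix a particle, a coordinate $d$, and a reference point $a$. For $z=(v_{id},X_{id}-a_d)^{\mathrm T}$, (1) reads

$$
z(n+1)=A(\phi(n))z(n)+\mathbf b(\phi(n))\,(Q(n)-a_d)+\varepsilon\sigma(n)\xi(n)\mathbf 1,\tag{2}
$$

$$
A(\phi)=\begin{bmatrix}\varepsilon&-\varepsilon\phi\\ \varepsilon&\alpha-\varepsilon\phi\end{bmatrix},\qquad
\mathbf b(\phi)=\begin{bmatrix}\varepsilon\phi\\ \varepsilon\phi+1-\alpha\end{bmatrix},\qquad
\mathbf 1=\begin{bmatrix}1\\1\end{bmatrix}.
$$

Let $B_1,B_2,\dots$ be independent copies of $A(\phi)$. Put

$$
\Pi_l=B_1\cdots B_l,\qquad S=\sum_{l\ge0}\|\Pi_l\|,\qquad
\Lambda(q)=\lim_{l\to\infty}\frac1l\log\mathbf E\|\Pi_l\|^q ,
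$$

with $\Pi_0=I$. The limit exists by submultiplicativity. It is finite because the matrices are bounded and have determinant $\varepsilon\alpha>0$. The function $\Lambda$ is convex, and $\Lambda(0)=0$. We assume

$$\Lambda(1)<0,\qquad \Lambda(q)>0\ \text{ for some } q>1.\tag{3}$$

The *tail exponent* is the unique $\kappa>1$ with $\Lambda(\kappa)=0$.

Below, $c,C>0$ and $\rho\in(0,1)$ are constants that may change from line to line. They may depend on the fixed data of an argument, but never on time.

The next lemma is of Kesten type [8], [9]. We include a direct proof of the form needed here.

*Lemma 1:* Under (3), the following hold.

(a) $\mathbf E\|\Pi_l\|^q\le C\rho^l$ for each fixed $q\in[1,\kappa)$.

(b) $\mathbf P(S>t)\le Ct^{-\kappa}$ for $t>0$.

(c) With $\beta_l=e_2^{\mathrm T}\Pi_l\mathbf 1$, we have $\mathbf P(\max_{l<L}|\beta_l|>t)\ge ct^{-\kappa}-C\rho^L$ for $t,L\ge1$.

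*Proof:* Part (a) holds because $\Lambda(q)<0$.

We have $A(\phi)w=A(0)w-\varepsilon\phi w_2\mathbf 1$. If $w_2\ne0$, these vectors span $\mathbb R^2$ as $\phi$ varies. Also, $A(\phi)e_1=\varepsilon\mathbf 1$. Thus $u^{\mathrm T}A(\phi)A(\phi')w$ is a nonzero polynomial for all unit vectors $u,w$. By compactness, $\mathbf E|u^{\mathrm T}B_1B_2w|^\kappa\ge c_0>0$. Taking singular vectors gives

$$\mathbf E\|HB_1B_2H'\|^\kappa\ge c_0\|H\|^\kappa\|H'\|^\kappa\tag{4}$$

for all fixed matrices $H,H'$.

Put $\mu_l=\mathbf E\|\Pi_l\|^\kappa$. Then $\mu_{l+l'}\le\mu_l\mu_{l'}$ and $\mu_{l+l'+2}\ge c_0\mu_l\mu_{l'}$. Since $\Lambda(\kappa)=0$, iterating these inequalities gives $1\le\mu_l\le1/c_0$.

For $t\ge1$, let $\tau(t)$ be the first $l$ with $\|\Pi_l\|>t$. Applying (4) at $\tau(t)$ gives $\mu_{l+2}\ge c_0t^\kappa\mathbf P(\tau(t)\le l)$. Hence

$$\mathbf P(\tau(t)<\infty)\le Ct^{-\kappa}.\tag{5}$$

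To prove (b), fix $p>\kappa$ and let $K=\max_\phi\|A(\phi)\|$. For $j\ge0$, let $N_j$ count the indices $l$ with $\|\Pi_l\|>2^j$. On $\{\tau(2^j)<\infty\}$, it is bounded by an independent copy of $\#\{l:\|\Pi_l\|>1/K\}$, which has an exponential tail by (a). So $\mathbf EN_j^p\le C2^{-j\kappa}$. On $\{\tau(t)=\infty\}$,

$$S\le\sum_{l\ge0}\min(1,\|\Pi_l\|)+\sum_{j\ge0:\,2^j<t}2^{j+1}N_j .$$

The right side has $L^p$ norm at most $Ct^{1-\kappa/p}$. Markov's inequality and (5) give (b) for $t\ge1$. The case $t<1$ is trivial.

To prove (c), let $u_l=e_2^{\mathrm T}\Pi_l$, and let $\tau'$ be the first $l$ with $|u_l|>3t$. For $l\ge2$, (4) gives

$$c_0\le\mathbf E|u_l|^\kappa\le c_0^{-1}(3Kt)^\kappa\,\mathbf P(\tau'<\infty)+(3t)^{\kappa-1}\mathbf E\|\Pi_l\|.$$

Letting $l\to\infty$ yields $\mathbf P(\tau'<\infty)\ge ct^{-\kappa}$. By (a), $\mathbf P(L\le\tau'<\infty)\le C\rho^L$. Finally, $u_l=(\varepsilon\beta_{l-1},\,\beta_l-\varepsilon\beta_{l-1})$ for $l\ge1$, so $|u_l|\le3\max(|\beta_{l-1}|,|\beta_l|)$. ∎

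*Lemma 2:* Let $Y=\sum_l\lambda_l\xi_l$ be a finite sum with independent $\xi_l\sim U(-1,1)$ and $\sum_l|\lambda_l|\le R'$. Let $0<R\le R'$. Then $\mathbf P(|Y|\le R)\ge R/R'$. If also $\max_l|\lambda_l|\ge2R$, the density of $Y$ is at least $R/(2R'^2)$ on $[-R,R]$.

*Proof:* Convolutions of symmetric unimodal laws are symmetric and unimodal [21]. As $|Y|\le R'$, the first claim follows. For the second, apply the first claim to the sum without its largest term. That term has density at least $1/(2R')$ on $[-2R,2R]$. ∎

Along a trajectory, write $\Pi(n,m)=A(\phi(n-1))\cdots A(\phi(m))$, with $\Pi(n,n)=I$, and

$$
S(n,m)=\sum_{l=m}^{n-1}\|\Pi(n,l+1)\|,\qquad
Y(n,m)=\varepsilon\sum_{l=m}^{n-1}\sigma(l)\,e_2^{\mathrm T}\Pi(n,l+1)\mathbf 1\,\xi(l).
$$

A subscript $d$ indicates the coordinate when needed. Read backward from time $n$, these products have the joint law of $\Pi_0,\Pi_1,\dots$. In particular, $S(n,m)$ is stochastically dominated by $S$.

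However the records move, (2) gives

$$
|z(n)|\le\|\Pi(n,0)\|\,|z(0)|+C\sum_{l<n}\|\Pi(n,l+1)\|\,\big(|Q(l)-a_d|+\sigma(l)\big).\tag{6}
$$

## IV. The Cooling Law

### A. Statement of the Results

The following assumptions hold throughout this section.

1) $F$ is continuous and coercive, that is, $F(x)\to\infty$ as $|x|\to\infty$.
2) $\sigma(n)\ge0$ is deterministic, nonincreasing, and tends to zero.
3) The parameters satisfy (3).

Let $F^*=\min F$ and $f(n)=\min_iF(P_i^r(n))$. The swarm is *globally convergent on $F$* if $f(n)\to F^*$ almost surely from every initial state.

*Theorem 1:* The swarm is globally convergent on every continuous coercive $F:\mathbb R^D\to\mathbb R$ if and only if

$$\sum_n\sigma(n)^{D\kappa}=\infty .$$

A particular function may permit faster cooling. Call $F$ *Morse* if it is $C^2$ and its Hessian is nonsingular at every critical point. Let $\|x\|_0$ be the number of nonzero coordinates of $x$. For a local minimizer $a$, define

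$$
k(a)=\min\{\|x-a\|_0:F(x)<F(a)\},\qquad
k^-(a)=\min\{\|x-a\|_0:x\ne a,\ F(x)\le F(a)\}.
$$

We call $k(a)$ the *depth* of $a$. Global minimizers have infinite depth, and all others satisfy $1\le k^-(a)\le k(a)\le D$. We call $a$ *tie-free* if $k^-(a)=k(a)$. This fails only if some point differing from $a$ in fewer than $k(a)$ coordinates has exactly the value $F(a)$.

A schedule is *doubling* if $\sigma(2n)\ge\theta\sigma(n)>0$ for some $\theta>0$ and all $n\ge1$. Every power schedule $(n+1)^{-b}$ is doubling.

*Theorem 2:* Let $F$ be Morse.

(a) Suppose that $\sum_n\sigma(n)^{k\kappa}=\infty$ for an integer $k\ge1$. From every initial state, almost surely $f(n)\to F(a)$ for some local minimizer $a$ with $k(a)>k$.

(b) Let $a$ be a nonglobal local minimizer with $\sum_n\sigma(n)^{k^-(a)\kappa}<\infty$. From the rest state at $a$, all records converge to $a$ with positive probability. If the schedule is doubling, this holds from every initial state in a neighborhood of the rest state.

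(c) Suppose that $F$ has nonglobal local minimizers, and that their largest depth $k^*$ is attained at a tie-free one. Then the swarm is globally convergent on $F$ if and only if

$$\sum_n\sigma(n)^{k^*\kappa}=\infty .$$

The last theorem describes the particles themselves.

*Theorem 3:*

(a) Suppose that $F$ has a unique global minimizer $x^*$, that $f(n)\to F^*$ almost surely, and that the neighborhood graph is strongly connected. Then all records converge to $x^*$ almost surely, and for every $i$ and $1\le q<\kappa$,

$$\mathbf E\big(|X_i(n)-x^*|^q+|v_i(n)|^q\big)\to0 .$$

(b) If $F$ is Morse and $\sum_n\sigma(n)^\kappa=\infty$, then $\limsup_n\max_i|X_i(n)|=\infty$ almost surely.

### B. Convergence Proof

Fix the initial state, and let $\mathcal F_n$ be generated by the draws before time $n$. All records lie in the compact set $K_0=\{F\le F_0\}$, where $F_0=\max_iF(X_i(0))$. By (6) and Lemma 1(a),

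$$\sup_n\mathbf E\big(|X_i(n)|+|v_i(n)|\big)<\infty .\tag{7}$$

We use the conditional Borel–Cantelli lemma in the following form. If $(\mathcal G_j)$ is a filtration and $E_j\in\mathcal G_{j+1}$, then almost surely infinitely many $E_j$ occur on the event $\sum_j\mathbf P(E_j\mid\mathcal G_j)=\infty$.

**(1) Blocks and the frozen leader.**

Suppose that $\sum_n\sigma(n)^{k\kappa}=\infty$. Starting from a large $n_0$, set

$$s_j=\sigma(n_j),\qquad L_j=\lceil\log^2s_j\rceil,\qquad n_{j+1}=n_j+3L_j .$$

Give the block $[n_j,n_{j+1}]$ the *weight* $w_j=L_js_j^{k\kappa}$. By monotonicity, $\sum_jw_j=\infty$.

The *leader* of the block is the first particle whose record $g$ at time $n_j$ has value $f(n_j)$. The block is *usable* if $s_{j+1}\ge s_j/2$ and the leader satisfies $|v(n_j)|+|X(n_j)-g|\le1/s_j$.

*The usable blocks have infinite total weight almost surely.* Along the blocks with $s_{j+1}<s_j/2$, the numbers $s_j$ decay geometrically, so these blocks have finite total weight. By (7), any other block is unusable with probability at most $Cs_j\to0$. The expected weight of the unusable blocks among the first $J$ is therefore $o(\sum_{j\le J}w_j)$. Markov's inequality proves the claim.

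In Steps (1)–(4), we work in a usable block $[m,m+3L]$ with $s=\sigma(m)$ small, and all probabilities are conditional on $\mathcal F_m$. Note that $Ls^p\to0$ and $\rho^L=o(s^p)$ for every $p>0$.

Let $T$ be the first time after $m$ at which $f$ decreases. Define the *frozen leader* $\hat X$ by running the leader from time $m$, with its own draws, while holding both attractors at $g$. Let $\hat z_d$ be its state in (2) with reference point $g$. Its coordinates are independent, and it coincides with the true leader up to and including time $T$.

For $n$ in the window $W=(m+2L,m+3L]$, let $Y(n)\in\mathbb R^D$ have the coordinates $Y_d(n,m+L)$. Then

$$\hat X_d(n)-g_d-Y_d(n)=e_2^{\mathrm T}\Pi_d(n,m+L)\,\hat z_d(m+L).$$

Since $\mathbf E|\hat z_d(m+L)|\le C/s$, the event

$$\mathcal R=\{|\hat X(n)-g-Y(n)|\le s^2\text{ for all }n\in W\}$$

fails with probability at most $C\rho^Ls^{-3}$.

We also use the following consequence of (1).

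(U) Given the past and all multipliers in the block, the next position of any particle is uniform on a cube whose side lies in $[\varepsilon s,2s]$.

**(2) The probability of a burst.**

*Lemma 3:* Fix $0<r<R$. Let $y\in\mathbb R^D$ have nonempty support $J$, with $2r\le|y_d|\le R$ for $d\in J$. There are events $\mathcal B\subset\mathcal H$ such that, uniformly in $y$,

$$cLs^{|J|\kappa}\le\mathbf P(\mathcal B)\le\mathbf P(\mathcal H)\le CLs^{|J|\kappa}.$$

On $\mathcal B$, we have $|Y(n)-y|_\infty\le r$ for some $n\in W$. Both events depend only on the leader's draws from time $m+L$ onward, and $\mathcal H$ depends only on its multipliers.

*Proof:* Write $S_d(n)=S_d(n,m+L)$. The absolute coefficients of the noises in $Y_d(n)$ sum to at most $2sS_d(n)$. By Lemma 1(c) with $t=8R/(\varepsilon s)$, one of them is at least $4R$ with probability at least $cs^\kappa$. By Lemma 1(b), we can fix $K$ so large that $\mathbf P(sS_d(n)>K)$ is at most half this bound. Lemma 2 then gives

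$$\mathbf P\big(|Y_d(n)-y_d|\le r,\ sS_d(n)\le K\big)\ge cs^\kappa\qquad(d\in J).$$

For $d\notin J$, we have $\mathbf P(|Y_d(n)|\le r)\ge1/2$, because $\mathbf E|Y_d(n)|\le Cs$. So the event

$$E_n=\{|Y(n)-y|_\infty\le r,\ \ sS_d(n)\le K\text{ for all }d\in J\}$$

has probability at least $cs^{|J|\kappa}$. It is contained in $H_n=\{2sS_d(n)\ge r\text{ for all }d\in J\}$, which has probability at most $Cs^{|J|\kappa}$. Put $\mathcal B=\bigcup_{n\in W}E_n$ and $\mathcal H=\bigcup_{n\in W}H_n$.

For $n<n'$, we have $S_d(n')\le\|\Pi_d(n',n)\|S_d(n)+S_d(n',n)$. Markov's inequality in one coordinate $d\in J$ gives

$$\mathbf P(E_{n'}\mid\mathcal F_n)\le C(\rho^{n'-n}+s)\quad\text{on }E_n.$$

Thus $N=\sum_{n\in W}1_{E_n}$ satisfies $\mathbf EN^2\le C\,\mathbf EN$. By the Cauchy–Schwarz inequality, $\mathbf P(\mathcal B)\ge(\mathbf EN)^2/\mathbf EN^2\ge cLs^{|J|\kappa}$. ∎

**(3) Sufficiency in Theorem 1.**

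The idea is that improvements which interrupt bursts must themselves remove enough volume from the improving set.

Take $k=D$, fix $\eta>0$, and let $V(t)=\operatorname{vol}\{F<t\}$. We show that, in a usable block with $f(m)\ge F^*+\eta$, the decrease $\Omega=V(f(m))-V(f(m+3L))$ satisfies

$$\mathbf E\,\Omega\ge cLs^{D\kappa}.\tag{8}$$

The decreases over all blocks sum to at most $V(f(0))<\infty$. So (8) implies that such blocks have finite total weight almost surely. Step (1) then gives $\lim f(n)<F^*+\eta$ almost surely, as required.

For $F(x)<f(m)$, put $\omega(x)=V(f(m))-V(F(x))$, and let

$$G(h)=\{x:F(x)<f(m),\ \omega(x)\le h\}.$$

This is a nested union of sets $\{t\le F<f(m)\}$ of volume at most $h$. Hence $\operatorname{vol}G(h)\le h$.

*Case 1: $\mathbf P(T\le m+3L)\ge1/4$.* Take $h=(\varepsilon s)^D/(24ML)$. By (U), the probability that some particle lands in $G(h)$ during the block is at most $1/8$. Hence $\mathbf E\,\Omega\ge h/8$. This implies (8), because $\kappa>1$.

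*Case 2: $\mathbf P(T\le m+3L)<1/4$.* Run an auxiliary swarm with the same draws, in which the leader's record is held at $g$. Let $\mathcal O$ be the event that none of its other particles finds a value below $f(m)$ in the block. This event is independent of the leader's draws.

Let $\hat T$ be the first $n>m$ with $F(\hat X(n))<f(m)$. Set $\hat\omega=\omega(\hat X(\hat T))$ if $\hat T\le m+3L$, and $\hat\omega=0$ otherwise. Both $\mathcal O$ and $\{\hat T>m+L\}$ contain $\{T>m+3L\}$, so each has probability at least $3/4$. On $\mathcal O$, we have $\Omega\ge\hat\omega$. It therefore suffices to prove (8) for $\hat\omega$.

Choose a global minimizer $x^*$ and $r>0$ such that $F<F^*+\eta$ on $|x-x^*|_\infty\le8r$. Choose $y$ with $g_d+y_d=x_d^*\pm4r$, taking each sign so that $|y_d|\ge4r$. Since $g\in K_0$, Lemma 3 applies with a fixed $R$ and $|J|=D$. The event $\mathcal B$ is independent of $\{\hat T>m+L\}$, so

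$$\mathbf P\big(\mathcal B\cap\mathcal R\cap\{\hat T>m+L\}\big)\ge cLs^{D\kappa}.\tag{9}$$

On this event, $\hat T\le m+3L$, and at some time in $[\hat T,m+3L]$ every coordinate satisfies $|\hat z_d|\ge r$.

Fix $q$ with $(2\kappa+1)/3<q<\kappa$, and define

$$\Delta(n)=\prod_d\min\big(1,|\hat z_d(n)|+Ls\big)^q .$$

By Lemma 1(a) and Minkowski's inequality, $\max_{n\le n'\le m+3L}|\hat z_d(n')|$ has $L^q$ norm at most $C(|\hat z_d(n)|+Ls)$, given $\mathcal F_n$. So the conditional probability that all $D$ maxima reach $r$ is at most $C\Delta(n)$. Also, $\Delta(n)\le C\Delta(n-2)$ by (2). Conditioning at $\hat T$ in (9) gives

$$cLs^{D\kappa}\le\mathbf E\big[\Delta(\hat T-2);\ m+L<\hat T\le m+3L\big].$$

For $\delta>0$, split according to whether $\hat\omega>\delta\Delta(\hat T-2)$. This yields

$$
cLs^{D\kappa}\le\frac{\mathbf E\hat\omega}{\delta}+\sum_{n=m+L-1}^{m+3L-2}\mathbf E\big[\Delta(n);\ \hat X(n+2)\in G(\delta\Delta(n))\big].\tag{10}
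$$

To bound the sum, put $\zeta_d=|\hat z_d(n)|+s$. We claim that, given $\mathcal F_n$, the density of $\hat X_d(n+2)$ has $L^2$ norm at most $C\zeta_d^{-1/2}$.

Write $\hat z_d(n)=(v,x)$. The next displacement from $g_d$ is

$$x'=\varepsilon v+(\alpha-\varepsilon\phi)x+\varepsilon\sigma(n)\xi .$$

Its density is at most $C/(|x|+s)$, because $\phi$ and $\xi$ have bounded densities. If $|x|+s$ is less than a sufficiently small fixed multiple of $\zeta_d$, then $|x'|\ge\varepsilon\zeta_d/2$. Otherwise, the density of $x'$ is at most $C/\zeta_d$. In both cases $\mathbf E(|x'|^{-1/2}\mid\mathcal F_n)\le C\zeta_d^{-1/2}$.

Given $\mathcal F_{n+1}$, the following position has density at most $C/|x'|$, and so this density has $L^2$ norm at most $C|x'|^{-1/2}$. Minkowski's integral inequality proves the claim.

By the Cauchy–Schwarz inequality and independence of the coordinates, the $n$th term in (10) is at most

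$$
C\delta^{1/2}\prod_d\mathbf E\Big[\min\big(1,|\hat z_d(n)|+Ls\big)^{3q/2}\zeta_d^{-1/2}\Big].\tag{11}
$$

Put $p=(3q-1)/2$, so that $p>\kappa$. Distinguishing whether $|\hat z_d(n)|\ge Ls$, we see that each integrand is at most

$$C\min(1,|\hat z_d(n)|)^p+CL^{3q/2}s^p .$$

Moreover, $|\hat z_d(n)|\le\|\Pi_d(n,m)\|/s+2sS_d(n,m)$. By Lemma 1,

$$\mathbf P(|\hat z_d(n)|>t)\le C(s/t)^\kappa+C\rho^Ls^{-2}\qquad(s\le t\le1).$$

Integrating this tail shows that each expectation in (11) is at most $Cs^\kappa$. The sum in (10) is therefore at most $C\delta^{1/2}Ls^{D\kappa}$. A small fixed $\delta$ gives $\mathbf E\hat\omega\ge cLs^{D\kappa}$, which proves (8).

**(4) Proof of Theorems 2(a) and 3(b).**

Let $F$ be Morse. The compact set $K_1=\{F\le F_0+1\}$ contains finitely many critical points. Let $\mathcal C$ be the set of their values, and let $\mathcal M$ be the set of local minimizers among them. Define

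$$\gamma(t)=\operatorname{dist}(t,\mathcal C)^{1/2},\qquad \Psi(t)=\int_{F^*}^t\frac{du}{\gamma(u)},\qquad U=\Psi\circ F .$$

The function $\Psi$ is finite, continuous, and strictly increasing. By nondegeneracy and compactness, for $x\in K_1$ both $\gamma(F(x))$ and the distance from $x$ to these critical points are at most $C|\nabla F(x)|$.

*Lemma 4:*

(a) For every interval $I$, the set $\{x\in K_0:U(x)\in I\}$ meets a cube of side at most $2s$ in volume at most $C|I|s^{D-1}$.

(b) Let $g\in K_0$ and $0<\ell\le c\min(1,\operatorname{dist}(g,\mathcal M))$. The ball of radius $\ell$ about $g$ contains a ball of radius $c\ell$ on which $U\le U(g)-c\ell$.

*Proof:* (a) Cover $K_0$ by finitely many small balls in $K_1$, and attach directions to each. At a noncritical center, take the gradient direction. At a critical center, take an orthonormal eigenbasis of the Hessian.

Within such a ball, $F$ has at most two strictly monotone pieces on each line in an attached direction. At every point of the ball, some attached direction $u$ has $|\partial_uF|\ge c\gamma(F)$. On a monotone piece, the integral of $|\partial_uF|/\gamma(F)$ over $\{U\in I\}$ is at most $|I|$. So the part of the piece where $U\in I$ and $|\partial_uF|\ge c\gamma(F)$ has length at most $|I|/c$. Fubini's theorem gives (a).

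(b) Let $H$ bound the Hessian within distance one of $K_0$. If $|\nabla F(g)|\ge2H\ell$, take the ball of radius $\ell/4$ centered at $g-\frac34\ell\,\nabla F(g)/|\nabla F(g)|$. By Taylor's formula, $F\le F(g)-\ell|\nabla F(g)|/4$ on this ball.

Otherwise, $g$ is within $C\ell$ of a critical point, which is not in $\mathcal M$ by the restriction on $\ell$. Take a unit direction $u$ of negative curvature there, with $\nabla F(g)\cdot u\le0$. Then $F(g+\ell u/2)\le F(g)-c\ell^2$. As $|\nabla F|\le3H\ell$ within distance $\ell$ of $g$, half of this decrease persists on a ball of radius $c'\ell$.

In both cases, with $t=F(g)$, the decrease is at least $e=c\ell(\gamma(t)+\ell)$. On $[t-e,t]$, we have $\gamma\le\gamma(t)+\sqrt e\le C(\gamma(t)+\ell)$. So $U$ decreases by at least a constant times $\ell$. ∎

By (U) and Lemma 4(a), even conditionally on all multipliers in the block,

$$\mathbf P\big(\text{some particle lands in }K_0\cap\{U\in I\}\text{ during the block}\big)\le CL|I|/s.\tag{12}$$

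Fix $\delta\in(0,1)$ with $1+(2D+1)\delta<\kappa$. Call a usable block *near* $a\in\mathcal M$ if $|g-a|<s^{1+\delta}$. Call it *far* if it is near no point of $\mathcal M$.

*Far blocks.* Apply Lemma 4(b) with $\ell=cs^{1+\delta}$, and let $n=m+3L$. The last coefficient in $Y_d(n)$ is at least $\varepsilon s/2$. With probability at least $1/2$, the absolute coefficients sum to at most $4s\,\mathbf ES$. By Lemma 2, $Y(n)$ has density at least $cs^{-D}$ on $[-\varepsilon s/4,\varepsilon s/4]^D$. Using $\mathcal R$ and $s^2=o(\ell)$, we obtain

$$\mathbf P\big(U(\hat X(n))\le U(g)-c\ell\big)\ge cs^{D\delta}.$$

Put $h=s^{1+(D+1)\delta}$. By (12), a landing in $\{U(g)-h\le U<U(g)\}$ has probability $o(s^{D\delta})$.

Suppose that the displayed event occurs and there is no such landing. If $T<n$, then $\Psi(f)$ falls by more than $h$ at time $T$. If $T\ge n$, the true leader is at $\hat X(n)$, and $\Psi(f)$ falls by at least $c\ell\ge h$. Thus the expected decrease of $\Psi(f)$ in a far block is at least

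$$cs^{1+(2D+1)\delta}\ge Ls^{k\kappa}.$$

The total decrease is bounded, so far blocks have finite total weight almost surely.

Let $\mathcal D_a$ be the event that the blocks near $a$ have infinite total weight. By Step (1), almost surely $\mathcal D_a$ occurs for some $a\in\mathcal M$. On $\mathcal D_a$, the sequence $f(n)$ decreases to $F(a)$.

*Near blocks.* Fix $a\in\mathcal M$ and $x\ne a$ with $\|x-a\|_0\le k$. Apply Lemma 3 to $y=x-a$, with any sufficiently small fixed $r$.

In a block near $a$, we have $0\le f(m)-F(a)\le Cs^{2+2\delta}$. Hence $U(g)-U(a)\le Cs^{1+\delta}$. Let $\mathcal I$ be the event that some particle lands in $\{F(a)\le F<f(m)\}$ during the block. Since $\mathcal H$ depends only on multipliers, (12) gives

$$\mathbf P(\mathcal B\cap\mathcal I)\le\mathbf P(\mathcal H\cap\mathcal I)\le CLs^\delta\,\mathbf P(\mathcal H)=o(\mathbf P(\mathcal B)).$$

So $(\mathcal B\cap\mathcal R)\setminus\mathcal I$ has probability at least $cLs^{k\kappa}$. On this event, either $f$ falls below $F(a)$, or $f$ is constant in the block and the true leader enters the cube of half-side $2r$ about $x$.

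The first alternative is impossible on $\mathcal D_a$. By the conditional Borel–Cantelli lemma, almost surely on $\mathcal D_a$ this cube is visited infinitely often.

If $k(a)\le k$, we can choose $x$ and $r$ so that $F<F(a)$ on the cube. Hence $\mathbf P(\mathcal D_a)=0$, which proves Theorem 2(a). Taking $k=1$ and $x=a+je_1$ for $j=1,2,\dots$ proves Theorem 3(b).

**(5) Proof of Theorem 2(b).**

Put $k=k^-(a)$. Choose an open ball $O_a$ about $a$ and $\lambda\in(0,1]$ such that

$$\lambda|x-a|^2\le F(x)-F(a)\le\lambda^{-1}|x-a|^2\qquad(x\in O_a).$$

The $k$th largest of the numbers $|x_d-a_d|$ is continuous in $x$ and positive on $\{F\le F(a)\}\setminus O_a$. By compactness, there is $\eta_0>0$ such that

$$
x\notin O_a,\ F(x)\le F(a)+\eta_0\ \Longrightarrow\ |x_d-a_d|>\eta_0\text{ for at least }k\text{ indices }d.\tag{13}
$$

Take a large $N$, and put $N_j=2^jN$ and $t_j=\sigma(N_j)$. For the assertion about the rest state, let $Z_j=\{a\}$. For the assertion about doubling schedules, let

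$$Z_j=\{x\in O_a:F(x)\le F(a)+\lambda\eta^2t_j^2\},$$

where $\eta\le\theta$ is a small constant chosen below, independently of $N$. This set lies between the balls of radii $\lambda\eta t_j$ and $\eta t_j$ about $a$.

Condition on the event that all noises before time $N$ are sufficiently small. This event has positive probability and is independent of the multipliers and the later noises. On it, all records up to time $N$ lie in $Z_0$. In the doubling case, this requires only that the initial state be close enough to the rest state.

Let $\tau$ be the first $n>N$ at which some record lies outside $Z_j$, where $N_j\le n<N_{j+1}$. It suffices to show that $\mathbf P(\tau<\infty)<1$ for large $N$. Record values never increase, so a finite $\tau$ has one of two causes.

(A) At time $\tau$, a particle sets a record outside $O_a$.

(B) In the doubling case, $\tau=N_{j+1}$ and some particle has not visited $Z_{j+1}$ during $(N_j,N_{j+1}]$.

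*Cause (A).* At every time $l<\tau$, all records are within $\sigma(l)$ of $a$. Split the sum in (6) at $\lfloor n/2\rfloor$. On $\{\tau\ge n\}$, this gives

$$|z_d(n)|\le C\sigma(\lfloor n/2\rfloor)\,S_d(n,0)+R_d(n),\qquad \mathbf ER_d(n)\le C\rho^{n/2}.$$

The right side depends only on the multipliers of this particle in coordinate $d$. These bounds are therefore independent across coordinates. By (13) and Lemma 1(b),

$$\mathbf P(\mathrm A)\le C\sum_{n>N}\big(\sigma(\lfloor n/2\rfloor)^\kappa+\rho^{n/2}\big)^k,$$

which tends to zero as $N\to\infty$. This proves the assertion about the rest state.

*Cause (B).* Fix a particle. Cut $[N_j,N_{j+1}]$ into intervals $[m,n]$ of length $\lfloor\sqrt{N_j}\rfloor$, discarding any remainder. Let $Y'_d$ be $Y_d(n,m)$ without its last term. Let $\mathcal V$ be the event that, for every $d$,

$$\|\Pi_d(n,m)\|\le\eta t_jN_j^{-2},\qquad S_d(n,m)\le4\,\mathbf ES,\qquad |Y_d'|\le\varepsilon\theta t_j/4 .$$

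A doubling schedule is bounded below by a constant times a negative power of $n$. So, for large $N$, the first two conditions hold in a given coordinate with probability at least $1/2$. Lemma 2 handles the third and gives $\mathbf P(\mathcal V\mid\mathcal F_m)\ge c$.

Suppose that $\mathcal V$ occurs, that $\tau\ge n$, and that $|z_d(m)|\le N_j^2$ for all $d$. These conditions are $\mathcal F_{n-1}$-measurable. By (2), the position at time $n$, before its last noise is added, lies within

$$\varepsilon\theta t_j/4+C\eta t_j$$

of $a$ in each coordinate. Choose $\eta\le\varepsilon/2$ so that this is at most $\varepsilon\theta t_j/2$.

The last noise is uniform on a cube of half-side between $\varepsilon\theta t_j$ and $\varepsilon t_j$. With probability bounded below, it places the particle within $\lambda\eta\theta t_j$ of $a$, and hence in $Z_{j+1}$.

Thus, whenever $\max_d|z_d(m)|\le N_j^2$, with conditional probability at least some fixed $p>0$ either $\tau<n$ or the particle is in $Z_{j+1}$ at time $n$. By (6) and Markov's inequality, some $|z_d(m)|$ with $N_j\le m<N_{j+1}$ exceeds $N_j^2$ with probability at most $C/N_j$. Therefore

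$$\mathbf P(\mathrm B)\le\sum_{j\ge0}\Big[M(1-p)^{\lfloor\sqrt{N_j}\rfloor}+C/N_j\Big],$$

which also tends to zero as $N\to\infty$. This proves Theorem 2(b).

**(6) Completion of the proof.**

Theorem 2(c) follows from (a) with $k=k^*$ and from (b) at a tie-free minimizer of depth $k^*$.

For necessity in Theorem 1, take a unit vector $u$ and the two-well function

$$F_u(x)=-\log\big(e^{-\beta|x|^2}+2e^{-\beta|x-u|^2}\big).\tag{14}$$

For $x=tu+x_\perp$ with $x_\perp\perp u$, it equals $\beta|x_\perp|^2+\beta t^2-\log(1+2e^{\beta(2t-1)})$. Its critical points have $x_\perp=0$ and

$$t=\big(1+\tfrac12e^{-\beta(2t-1)}\big)^{-1}.$$

For large $\beta$, this equation has exactly three roots, all simple, near $0$, $1/2$, and $1$. So $F_u$ is Morse and has one nonglobal local minimizer $a$, which is near $0$.

The set $\{F_u\le F_u(a)\}\setminus\{a\}$ lies within $O(\beta^{-1/2})$ of $u$, and $F_u(u)<F_u(a)$. Since $a$ is a multiple of $u$, we get $k^-(a)=k(a)=\|u\|_0$ for large $\beta$. Choosing $\|u\|_0=D$ and applying Theorem 2(b) completes Theorem 1.

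It remains to prove Theorem 3(a). Use $x^*$ as the reference point. Almost surely, at least one record converges to $x^*$. By strong connectivity, it suffices to show that $P_i^g(n)\to x^*$ implies $P_i^r(n)\to x^*$, outside a null set.

Fix $0<\phi_0<\min(1,c_2)$. The matrix $A(\phi_0)$ has determinant $\varepsilon\alpha<1$ and trace of absolute value less than $1+\varepsilon\alpha$. So its spectral radius is below one. Given $K,\eta>0$, choose $l$ with $K\|A(\phi_0)^l\|<\eta$.

Suppose that $\max_d|z_d(n)|\le K$, and that $\sigma(n)$ and $F(P_i^g(n))-F^*$ are small enough. With a fixed positive probability, $r_1$ is very close to $0$ and $c_2r_2$ is very close to $\phi_0$, in all coordinates for the next $l$ steps. Then $Q$ stays close to $x^*$, and (2) gives $|X_i(n+l)-x^*|_\infty<2\eta$.

By (7) and Fatou's lemma, almost surely there is an integer $K$ such that $\max_d|z_d(n)|\le K$ infinitely often. Apply the conditional Borel–Cantelli lemma along residue classes modulo $l$. On $\{P_i^g(n)\to x^*\}$, particle $i$ then comes arbitrarily close to $x^*$, so $P_i^r(n)\to x^*$.

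Finally, dominated convergence gives $Q(l)\to x_d^*$ in $L^q$. Since $\Pi(n,l+1)$ is independent of $Q(l)$, (6) and Lemma 1(a) give

$$\|z(n)\|_{L^q}\le C\rho^n+C\sum_{l<n}\rho^{n-l}\big(\|Q(l)-x_d^*\|_{L^q}+\sigma(l)\big)\to0 .\qquad∎$$

### C. Properties and Discussion

*Property 1—Divergence During Convergence:* Let $F$ be Morse with a nonglobal local minimizer. By Theorem 2(b), global convergence forces $\sum\sigma(n)^\kappa=\infty$. By Theorem 3(b), the swarm then makes arbitrarily large excursions forever. So, under Assumptions 1)–3), no schedule gives both global convergence and almost sure convergence of the positions. Theorem 3(a) states what can be had instead: almost sure convergence of the records and convergence of the positions in mean.

*Property 2—Independence of Swarm Size:* Neither $M$ nor the neighborhood structure enters the criteria. This agrees with the experimental finding in [2] that the exploration velocity matters more than the population size, although those experiments used a decreasing gain.

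*Property 3—Random Initialization:* For a doubling schedule, failure is not confined to a special initial state. Under the hypothesis of Theorem 2(b), it has positive probability whenever the rest state at $a$ lies in the support of the initial distribution.

## V. Parameters and Test Functions

### A. Standard Parameters

Let $\alpha=1$, and write $w=\varepsilon$ and $\bar c=\varepsilon c_1=\varepsilon c_2$ for the usual inertia weight and acceleration coefficient. Then (3) holds, with $\kappa>2$, throughout the region

$$1-w<\bar c<\frac{12(1-w^2)}{7-5w}.$$

The right inequality is the mean-square stability condition [5], that is, $\Lambda(2)<0$.

For the left inequality, note that $A(0)^l$ converges to the map $(v,x)\mapsto(0,\,x+wv/(1-w))$. So $A(0)^lA(c_1+c_2)$ converges to a rank-one matrix with eigenvalue $1-2\bar c/(1-w)<-1$. For a large fixed $l$, this product and all nearby ones preserve and uniformly expand a common double cone. Such products occur with positive probability, so $\Lambda(q)>0$ for large $q$.

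The usual constriction values $w=0.7298$ and $\bar c=1.49618$ lie in this region. They also give $\kappa<4$. Indeed, the unforced system is $x(n+1)=t\,x(n)-w\,x(n-1)$, where $t=1+w-\bar c(r_1+r_2)$. Its moments $m_j=\mathbf E[x(n)^jx(n-1)^{4-j}]$ evolve by

$$m_j\mapsto\sum_{i=0}^j\binom ji(-w)^{j-i}\,\mathbf E[t^i]\,m_{4-j+i},\qquad 0\le j\le4 .$$

The first four moments of $t$ are approximately $0.2336$, $0.4277$, $0.2742$, and $0.4592$. The matrix $\Gamma$ of this recursion has $\det(I-\Gamma)\approx-0.44<0$. Hence it has an eigenvalue above one, and $\Lambda(4)>0$.

The second- and fourth-moment recursions depend continuously on $\alpha$. So $2<\kappa<4$ also holds for $\alpha$ slightly below one.

### B. Power Schedules

Table I gives the exact thresholds for $\sigma(n)=(n+1)^{-b}$ with $b>0$. Its last column uses $\kappa<4$ and refers to the usual constriction values.

**TABLE I. Thresholds for global convergence**

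| Objective | Globally convergent if and only if | Explicit sufficient choice |
|---|---|---|
| Separable coercive Morse function with a nonglobal local minimizer | $b\le1/\kappa$ | $b=1/4$ |
| Two-well function (14) with $k$ nonzero coordinates in $u$ and $\beta$ large | $b\le1/(k\kappa)$ | $b=1/(4k)$ |
| All continuous coercive functions | $b\le1/(D\kappa)$ | $b=1/(4D)$ |

The first row holds because every nonoptimal point of $\sum_dF_d(x_d)$ can be improved in a single coordinate, and depth one is automatically tie-free. The second row shows that rotating one fixed objective can move its critical exponent from $1/\kappa$ to $1/(D\kappa)$.

## VI. Conclusion

A vanishing gain can trap PSO-CREV at any strict local minimizer. With a constant gain satisfying (3), bounded noise that decreases to zero is enough for global convergence, and one series decides which monotone schedules succeed. Its exponent is the product of the tail exponent of the update and a number of coordinates. That number is $D$ for the class of all continuous coercive functions, and it is the depth $k^*$ for a Morse function as in Theorem 2(c).

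The results are asymptotic and give no finite-time guarantee. They do not cover clamped velocities, nonmonotone or adaptive schedules, or parameters with tail exponent at most one. It also remains open to find the exact criterion at minimizers with ties, and to remove the doubling condition from the second assertion of Theorem 2(b).

## References

[1] J. Kennedy and R. C. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Netw.*, 1995, pp. 1942–1948.

[2] X. Chen and Y. Li, "A modified PSO structure resulting in high exploration ability with convergence guaranteed," *IEEE Trans. Syst., Man, Cybern. B*, vol. 37, no. 5, pp. 1271–1289, 2007.

[3] M. Clerc and J. Kennedy, "The particle swarm: Explosion, stability, and convergence in a multidimensional complex space," *IEEE Trans. Evol. Comput.*, vol. 6, no. 1, pp. 58–73, 2002.

[4] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, no. 2, pp. 311–329, 1988.

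[5] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, no. 4, pp. 712–721, 2009.

[6] T. Blackwell and D. Bratton, "Examination of particle tails," *J. Artif. Evol. Appl.*, vol. 2008, Art. 893237, 2008.

[7] J. M. Herrmann, A. Erskine, and T. Joyce, "Critical parameters in particle swarm optimisation," arXiv:1511.06248, 2015.

[8] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, pp. 207–248, 1973.

[9] Y. Guivarc'h and É. Le Page, "Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 52, no. 2, pp. 503–574, 2016.

[10] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540, 2011.

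[11] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," *Theor. Comput. Sci.*, vol. 561, pp. 57–72, 2015.

[12] Q. Yuan and G. Yin, "Analyzing convergence and rates of convergence of particle swarm optimization algorithms using stochastic approximation methods," arXiv:1308.5369, 2013.

[13] X. T. Tong, K. P. Choi, T. L. Lai, and W. K. Wong, "Stability bounds and almost sure convergence of improved particle swarm optimization methods," *Res. Math. Sci.*, vol. 8, 2021.

[14] K. P. Choi, E. H. H. Kam, T. L. Lai, X. T. Tong, and W. K. Wong, "Exploration enhancement of nature-inspired swarm-based optimization algorithms," arXiv:2103.11113, 2021.

[15] F. J. Solis and R. J.-B. Wets, "Minimization by random search techniques," *Math. Oper. Res.*, vol. 6, no. 1, pp. 19–30, 1981.

[16] H. Huang, J. Qiu, and K. Riedl, "On the global convergence of particle swarm optimization methods," arXiv:2201.12460, 2022.

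[17] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696, 2026.

[18] P. Bianchi, R.-A. Dragomir, and Y. Yesbay, "A continuous-time limit for particle swarm optimization," arXiv:2610.07373, 2026.

[19] Z. B. Zabinsky and R. L. Smith, "Pure adaptive search in global optimization," *Math. Program.*, vol. 53, pp. 323–338, 1992.

[20] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, no. 3, pp. 769–783, 1998.

[21] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Boston, MA: Academic Press, 1988.
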